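\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{Rational Equivariant Estimators of Kronecker Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

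\begin{abstract}
The maximum likelihood estimator (MLE) of a Kronecker covariance matrix is known to be a rational function of the data for some special sample sizes and factor dimensions $m_1,m_2$. We show that $d=\gcd(m_1,m_2)$ decides what rational formulas can achieve at every sample size. For $d=1$ we give explicit rational estimators that are equivariant, asymptotically efficient, and defined exactly when the MLE exists. They converge to the MLE in relative error, uniformly over all data sets, and any fixed accuracy is reached with polynomially many arithmetic operations. For $d>1$ no rational estimator is equivariant, and none stays within a bounded factor of the MLE. In that case the algebraic degree of an equivariant estimator is a multiple of $d/\gcd(d,2)$, this bound is attained for odd $d$, and some equivariant estimator can be written with $d$th roots.

\smallskip
\noindent\textit{Keywords:} equivariant estimation; Kronecker covariance; matrix normal model; maximum likelihood degree; rational approximation.
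\end{abstract}

\maketitle

\section{Introduction}

\subsection{Matrix normal distributions and equivariance}

A random $m_1\times m_2$ matrix is matrix normal if its vectorization has distribution $\mathcal N(0,\Sigma_2\otimes\Sigma_1)$, where $\Sigma_j$ is a positive definite $m_j\times m_j$ matrix. We assume $m_1,m_2\ge2$ and estimate the concentration matrix $K_2\otimes K_1$, with $K_j=\Sigma_j^{-1}$, from a sample $Y=(Y_1,\dots,Y_n)\in\cY=(\R^{m_1\times m_2})^n$. Throughout,
\[
d=\gcd(m_1,m_2),\qquad m=m_1+m_2,\qquad \Delta=m_1^2+m_2^2-nm_1m_2 .
\]

The model is preserved by the linear changes of row and column variables $Y_i\mapsto AY_iB^\top$. It is natural to ask that an estimator respect them, so that it does not depend on units or coordinates.

\begin{definition}
An \emph{estimator} $T$ assigns a positive definite matrix $K_2\otimes K_1$ to almost every $Y\in\cY$. It is \emph{rational} if its entries are rational functions of $Y$. It is \emph{equivariant} if, for all invertible $A,B$ and almost all $Y$,
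\[
T(AYB^\top)=(B\otimes A)^{-\top}\,T(Y)\,(B\otimes A)^{-1}.
\]
\end{definition}

The maximum likelihood estimator (MLE) $\hat K=\hat K_2\otimes\hat K_1$ is equivariant, but it is usually computed iteratively, by the flip-flop algorithm \cite{Dut99}. The familiar non-iterative estimators are not equivariant. For partial traces and best separable approximations this is pointed out in \cite{MMR26}, and the partial trace estimator is also inefficient \cite{MH23}. A few flip-flop steps from a fixed starting point give an efficient estimator \cite{WJS08}, but the result depends on that starting point.

\subsection{Rational formulas and maximum likelihood estimation}

Drton, Grosdos and McCormack \cite{DGM24} showed that the MLE is rational when $nm_2=m_1+1$ and $n\ge m_2$. They also derived rationality for $m_1=m_2+1$ and $n=2$ from \cite{DKH21}. In both settings $m_1$ and $m_2$ are coprime. Exact rationality is fragile, however: for $3\times2$ matrices their computations give the maximum likelihood (ML) degrees $1,4,7$ at $n=2,3,4$.

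We show that their formula has a counterpart for all coprime dimensions and all sample sizes, and that no counterpart exists otherwise. Relative error is measured by the metric
\[
\delta(K,K')=\min\{\epsilon\ge0:\ e^{-\epsilon}K\preceq K'\preceq e^{\epsilon}K\}.
\]

\begin{theorem}\label{thm:main}
Suppose the MLE exists uniquely for almost all $Y\in\cY$. The following are equivalent.
\begin{enumerate}
\item[(a)] The dimensions $m_1$ and $m_2$ are coprime.
\item[(b)] There is a rational equivariant estimator.
\item[(c)] There are a rational estimator $T$, not necessarily equivariant, and a constant $D$ such that $\delta(T(Y),\hat K(Y))\le D$ for almost all $Y$.
\item[(d)] For every $\epsilon>0$ there is a rational equivariant estimator $T$ such that $\delta(T(Y),\hat K(Y))\le\epsilon$ for every $Y$ that has an MLE.
\end{enumerate}
At all other sample sizes there is no rational equivariant estimator.
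\end{theorem}

The estimators in (d) are explicit. Write $\Phi(W)=\sum_iY_iWY_i^\top$. Call an integer $a\ge1$ \emph{admissible} if $m_2$ divides $am_1+1$. Such integers exist exactly when $d=1$. For admissible $a$ define
\begin{equation}\label{eq:formula}
R_a(Y)=\int_{\mathrm{SU}(m_2)}W\,\det\Phi(W)^a\,dW,\qquad
T_a(Y)=nm_2\;R_a(Y)\otimes\Phi\big(R_a(Y)\big)^{-1},
\end{equation}
where $dW$ is the Haar probability measure. The entries of $R_a$ are polynomials of degree $am_1$ in the sample covariance matrix. When $nm_2=m_1+1$, the estimator $T_1$ is the formula of \cite{DGM24}.

\begin{theorem}\label{thm:approx}
Let $d=1$ and let $a$ be admissible. There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] The function $T_a$ is equivariant. For fixed $a$ and $n\to\infty$ it satisfies $T_a-\hat K=O_P(1/n)$ under the model, so it is asymptotically efficient.
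\item[(ii)] If $a\ge Cm^{21}$, then $R_a(Y)$ is positive definite if and only if the MLE exists. For every $n$ and every such $Y$,
\[
\delta\big(T_a(Y),\hat K(Y)\big)\le C\,m^{13}\,\frac{(\log a)^2}{a}.
\]
\item[(iii)] For $0<\epsilon\le1$, the estimator in Theorem~\ref{thm:main}(d) can be chosen so that it is evaluated by $(mn)^{O(1)}\log(2/\epsilon)$ exact arithmetic operations and no comparisons.
\end{enumerate}
\end{theorem}

The exponents are crude. What matters is that the bounds are polynomial and involve no condition number of the data.

For $d>1$ we ask how far from rational an equivariant estimator must be. A semialgebraic estimator is analytic on each of finitely many connected open sets that together cover almost all of $\cY$. On each of these sets its entries generate a finite extension of $\R(Y)$. We call the degrees of these extensions the \emph{degrees} of the estimator.

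\begin{theorem}\label{thm:degree}
Let $\Delta<0$.
\begin{enumerate}
\item[(i)] Every degree of a semialgebraic equivariant estimator is a multiple of $d/\gcd(d,2)$. So is the ML degree, whenever it is finite.
\item[(ii)] If $d$ is odd, there is a semialgebraic equivariant estimator whose degrees all equal $d$.
\item[(iii)] For every $d$, there is an equivariant estimator that is a rational function of $Y$ and of complex $d$th roots of finitely many rational functions of $Y$.
\end{enumerate}
\end{theorem}

In particular, for $d\ge3$ an equivariant estimator cannot even be piecewise rational. Theorem~\ref{thm:approx} is proved in Section~\ref{sec:formula}. Theorems~\ref{thm:main} and~\ref{thm:degree} are proved in Section~\ref{sec:degree}, which also treats tensor data.

\subsection{Related work}

We use the link between the matrix normal model and quiver representations from \cite{AKRS21,DM21}. In that language, coprimality is the classical condition for a moduli space to carry a universal family \cite{Kin94}. The weight argument in Lemma~\ref{lem:weight} is the usual obstruction to such a family; see \cite{Ram73} for vector bundles and \cite{RS17} for quivers. The block matrices in Lemma~\ref{lem:kernel} come from the theory of semi-invariants \cite{DW00,SV01}.

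Theorem~\ref{thm:approx}(ii) is in the spirit of Bergman kernel asymptotics \cite{Wan05}. It is also related to \cite{FW20}, where the optimal value of a scaling problem is recovered from invariants of high degree. Here the optimizer is recovered, with a uniform polynomial bound. That a spectral gap gives fast convergence of scaling algorithms is known from \cite{KLR19,FORW21}. We show that coprimality forces a gap for all data, by a Cheeger-type argument similar to the one in \cite{Has07}. The scaling algorithms in \cite{GGOW15,AGLOW18,DR24} approximately solve the likelihood equations or approximate the optimal value. Our results concern the maximizer itself and formulas without branching.

\section{Preliminaries}

We write $\|\cdot\|$ for the Frobenius norm and $\Phi^*(X)=\sum_iY_i^\top XY_i$. Constants in $O(\cdot)$ are absolute, except in asymptotic statements for fixed dimensions.

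\subsection{Maximum likelihood estimation in the Kronecker covariance model}

For fixed $K_2=K$, the likelihood is maximized by $K_1=nm_2\Phi(K)^{-1}$. Hence the MLE is $T[\hat K_2]$, where
\[
T[K]=nm_2\,K\otimes\Phi(K)^{-1}
\]
and $\hat K_2$ minimizes the scale-invariant function
\[
g_Y(K)=\log\det\Phi(K)-\frac{m_1}{m_2}\log\det K;
\]
see \cite{DKH21}. This function is geodesically convex \cite{Wie12}, so its positive definite critical points are global minimizers. Since $\Phi$ preserves the order $\preceq$,
\begin{equation}\label{eq:lift}
\delta(T[K],\hat K)\le2\,\delta(K,c\hat K_2)\qquad\text{for all }c>0.
\end{equation}

\subsection{Group action}

Stability refers to the action of $\mathrm{SL}_{m_1}(\C)\times\mathrm{SL}_{m_2}(\C)$ on samples. A \emph{morphism} from $Y$ to $Y'$ is a pair $(X,H)$ with $XY_i=Y_i'H$ for all $i$. We use the following known facts.

\begin{enumerate}
\item[(F1)] The likelihood is bounded if and only if some nonconstant homogeneous invariant polynomial is nonzero at $Y$. Stable samples have a unique MLE \cite{AKRS21}. If $d=1$, every sample with bounded likelihood is stable \cite{Kin94}.
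\item[(F2)] For $d\ge2$, the MLE exists uniquely almost surely if and only if $\Delta<0$. For $d=1$ the condition is $\Delta\le1$. If $\Delta<0$, generic samples are stable. See \cite[Theorem~1.2]{DM21} and its proof.
\item[(F3)] A stable sample has only scalar endomorphisms. There is no nonzero morphism between non-isomorphic stable samples with the same ratio $m_1/m_2$ \cite{Kin94}.
\end{enumerate}

Call $Y$ \emph{balanced} if $\Phi(I)=I$ and $\Phi^*(I)=\frac{m_1}{m_2}I$. Then $I$ minimizes $g_Y$, and $g_Y(I)=0$. Every sample that has an MLE can be made balanced by a transformation $Y\mapsto AYB^\top$.

Let $Y$ be balanced. For a complex matrix $H$ put $Q(H)=\frac{m_1}{m_2}\|H\|^2-\|\Phi(H)\|^2$. Expanding the squares shows that for Hermitian $H$,
\begin{equation}\label{eq:Q}
Q(H)=\sum_i\|Y_iH-\Phi(H)Y_i\|^2 .
\end{equation}
The map $\Phi$ does not increase the operator norm, and $\tr\Phi(H)=\frac{m_1}{m_2}\tr H$. Taylor expansion therefore gives, for traceless Hermitian $H$ with $\|H\|\le\frac14$ and for $z\in\{1,\mathrm i\}$,
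\begin{equation}\label{eq:taylor}
\log\det\Phi(e^{zH})=\frac{z^2}{2}\,Q(H)+O(m\|H\|^3).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $d=1$ and $\kappa=m^{-4}$. Then $Q(H)\ge\kappa\|H\|^2$ for every balanced $Y$ and every traceless complex matrix $H$.
\end{lemma}

\begin{proof}
Both sides are additive over the Hermitian and skew-Hermitian parts of $H$, so we may take $H$ Hermitian. Choose unitary bases in which $H=\diag(h_s)$ and $\Phi(H)=\diag(x_r)$. In these bases put $p_{rs}=\sum_i|(Y_i)_{rs}|^2$. The matrix $(p_{rs})$ has row sums $1$ and column sums $m_1/m_2$. By \eqref{eq:Q}, $Q(H)=\sum p_{rs}(x_r-h_s)^2$.

For $\min h_s<\tau<\max h_s$, let $\mathcal R=\{r:x_r>\tau\}$ and $\mathcal S=\{s:h_s>\tau\}$. We have $0<|\mathcal S|<m_2$ and $d=1$, so $m_1|\mathcal S|/m_2$ is not an integer. Thus
\[
\sum_{r,s}p_{rs}\,|1_{\mathcal R}(r)-1_{\mathcal S}(s)|\ \ge\ \Big||\mathcal R|-\frac{m_1}{m_2}|\mathcal S|\Big|\ \ge\ \frac1{m_2}.
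\]
Integrating over $\tau$ gives $\sum p_{rs}|x_r-h_s|\ge w/m_2$, where $w=\max h_s-\min h_s$. By the Cauchy--Schwarz inequality, $Q(H)\ge w^2/(m_1m_2^2)$. Finally, $\|H\|^2\le m_2w^2$ because $\tr H=0$.
\end{proof}

\section{A symbolic formula for coprime dimensions}\label{sec:formula}

In this section $d=1$ and $a$ is admissible. We define $b$ and $N$ by $N=am_1=bm_2-1$.

\subsection{Algebraic properties}

The function $W\det\Phi(W)^a\det(W)^{-b}$ is homogeneous of degree zero in $W$. Therefore
\begin{equation}\label{eq:unitary}
R_a(Y)=\int_{\mathrm U(m_2)}W\det\Phi(W)^a\det(W)^{-b}\,dW .
\end{equation}
The substitutions $W\mapsto\overline W$ and $W\mapsto W^\top$ show that $R_a$ is real and symmetric.

If $h$ is a regular function on $\mathrm{GL}_{m_2}(\C)$, then $\int h(G_1WG_2)\,dW$ is holomorphic in $(G_1,G_2)$ and constant for unitary $G_1,G_2$. It is therefore constant. Applying this to \eqref{eq:unitary} gives
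\begin{equation}\label{eq:equiv}
R_a(AYB^\top)=\det(A)^{2a}\det(B)^{2b}\,B^{-\top}R_a(Y)B^{-1}.
\end{equation}
It follows that $T_a=T[R_a]$ is equivariant.

There is a second description of $R_a$, in terms of null vectors. For complex $a\times b$ matrices $\Xi=(\Xi_1,\dots,\Xi_n)$, form the $N\times(N+1)$ matrix $M=\sum_i\Xi_i\otimes Y_i$. Its signed maximal minors form a vector in the kernel of $M$. Split this vector into blocks $v_1,\dots,v_b\in\C^{m_2}$ and put
\[
V(\Xi,Y)=\operatorname{Re}\sum_{j=1}^bv_jv_j^* .
\]
For each fixed $\Xi$, the matrix $V(\Xi,Y)$ is positive semidefinite and obeys the rule \eqref{eq:equiv}.

\begin{lemma}\label{lem:kernel}
Let $\Xi$ have independent standard complex Gaussian entries. Then $\E\,V(\Xi,Y)=c\,R_a(Y)$, where $c\ge1/N!$ does not depend on $Y$. In particular, $R_a(Y)\succeq0$.
\end{lemma}

\begin{proof}
Both sides obey \eqref{eq:equiv}. It suffices to prove that their traces agree for all $Y$, since we can then replace $Y$ by $YB^\top$ and let $B$ vary. By the Cauchy--Binet formula, $\tr V=\det(MM^*)$.

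Let the symmetric group $\mathcal S_N$ act on $N$-fold tensor powers. For $\mathbf i\in[n]^N$ write $Y_{\mathbf i}=Y_{i_1}\otimes\dots\otimes Y_{i_N}$, and define $\Xi_{\mathbf i}$ in the same way. Then
\[
\det(MM^*)=\frac1{N!^2}\sum_{\sigma,\tau\in\mathcal S_N}\sgn(\sigma\tau)\sum_{\mathbf i,\mathbf j}\tr(\sigma\Xi_{\mathbf i}\tau\Xi_{\mathbf j}^*)\,\tr(\sigma Y_{\mathbf i}\tau Y_{\mathbf j}^\top).
\]
By Wick's formula, the expectation of the first trace is a sum over pairings $\pi\in\mathcal S_N$. The pairing $\pi$ requires $\mathbf j=\pi\mathbf i$, so that $Y_{\mathbf j}=\pi Y_{\mathbf i}\pi^{-1}$. It contributes $a^{\cyc(\pi^{-1}\sigma)}b^{\cyc(\tau\pi)}$, where $\cyc$ counts cycles. After reindexing,
\[
\E\det(MM^*)=\frac1{N!}\sum_{\mathbf i}\tr(z_aY_{\mathbf i}z_bY_{\mathbf i}^\top),\qquad
z_t=\sum_{\sigma}\sgn(\sigma)\,t^{\cyc(\sigma)}\sigma .
\]

The central element $z_t$ acts on the isotypic component of a partition $\lambda$ by the scalar $\prod_{(r,s)\in\lambda}(t+r-s)$ \cite{Juc74}. This scalar is zero if $\lambda_1>t$ and is a positive integer otherwise. On $(\C^{m_1})^{\otimes N}$, the only component that survives $z_a$ is $\lambda=(a,\dots,a)$. On $(\C^{m_2})^{\otimes N}$, the only one that survives $z_b$ is $\mu=(b,\dots,b,b-1)$. Hence $z_a$ and $z_b$ are positive integer multiples of the isotypic projections $\Pi_\lambda$ and $\Pi_\mu$.

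The character of $\mathrm U(m_2)$ indexed by $\mu$ is $\det(W)^b\,\overline{\tr W}$, so
\[
\Pi_\mu=m_2\int\det(W)^{-b}\tr(W)\,W^{\otimes N}\,dW .
\]
Moreover, $\sum_{\mathbf i}Y_{\mathbf i}W^{\otimes N}Y_{\mathbf i}^\top=\Phi(W)^{\otimes N}$, and $\tr(\Pi_\lambda X^{\otimes N})$ is a positive integer multiple of $\det(X)^a$. Substituting these identities gives $\E\det(MM^*)=c\tr R_a(Y)$, where $N!\,c$ is a positive integer.
\end{proof}

\begin{example}
Let $nm_2=m_1+1$, so that $a=1$ is admissible with $b=n$. The $\Xi_i$ are the rows of an $n\times n$ matrix $\Xi$, and $M=[Y_1|\dots|Y_n](\Xi\otimes I)$. Let $u=(u_1,\dots,u_n)$ be the vector of signed maximal minors of $[Y_1|\dots|Y_n]$. The corresponding vector for $M$ is $\det(\Xi)^{m_2}(\Xi^{-1}\otimes I)u$. Unitary invariance of $\Xi$ gives $R_1\propto\sum_iu_iu_i^\top$. This is the MLE found in \cite[Theorem~3.4]{DGM24}.
\end{example}

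\begin{example}
Let $m_1=3$ and $m_2=2$, and expand the cubic $\det\Phi(W)$ as $\sum c_{ijkl}W_{11}^iW_{12}^jW_{21}^kW_{22}^l$. Integration over $\mathrm{SU}(2)$ gives
\[
6R_1=\begin{pmatrix}2c_{1002}-c_{0111}&2c_{0120}-c_{1011}\\ 2c_{0120}-c_{1011}&2c_{2001}-c_{1110}\end{pmatrix}.
\]
For $Y_1=\binom{I}{0}$, $Y_2=\binom{0}{I}$ and all other $Y_i=0$, we have $\det\Phi(W)=\tr(W)\det(W)$ and $6R_1=3I$. Since $R_1\succeq0$, it is generically positive definite for every $n\ge2$. Thus one cubic formula gives an equivariant estimator at all these sample sizes. It is efficient, and for $n=2$ it is the MLE.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(i)]
Equivariance was shown above. Both $T_a$ and $\hat K$ are functions of the sample covariance matrix $S$ of the vectorized data, and these functions do not involve $n$. By equivariance we may assume that the true covariance is $I$.

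At $S=I$ the map $\Phi$ is a positive multiple of $W\mapsto\tr(W)I$. So $R_a$ is a scalar matrix. Its trace is a positive multiple of $\int\det(W)^{-b}\tr(W)^{N+1}dW$, which is the multiplicity of $\mu$ in $(\C^{m_2})^{\otimes N}$ and is positive. Hence $T_a$ is smooth near $S=I$, and $T_a(I)=I$. The MLE is smooth there by the implicit function theorem. By equivariance, both map every positive definite Kronecker product $S$ to $S^{-1}$. Their derivatives at $I$ therefore agree on the tangent space of the model.

Under $\mathrm O(m_1)\times\mathrm O(m_2)$, the orthogonal complement of this tangent space is
\[
(\Sym^2_0\R^{m_1}\otimes\Sym^2_0\R^{m_2})\oplus(\textstyle\bigwedge^2\R^{m_1}\otimes\bigwedge^2\R^{m_2}),
\]
where the subscript $0$ means traceless. Neither orthogonal group fixes a nonzero vector in this space. In contrast, each irreducible summand of the tangent space is fixed by one of the two groups. Both derivatives are equivariant maps into the tangent space, so both vanish on the complement. It follows that $T_a-\hat K=O(\|S-I\|^2)=O_P(1/n)$.
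\end{proof}

\subsection{Uniform approximation of the MLE}

For balanced data, the integral \eqref{eq:unitary} concentrates near the scalar matrices. Lemma~\ref{lem:gap} makes this concentration uniform.

\begin{proposition}\label{prop:laplace}
Let $a\ge Cm^{21}$, with $C$ a sufficiently large absolute constant. For every balanced $Y$ there is a number $\nu\ge a^{-4m^2}$ such that, in operator norm,
\[
R_a(Y)=\nu\Big(I+O\big(m^{13}(\log a)^2/a\big)\Big).
\]
\end{proposition}

\begin{proof}
Put $\psi(W)=\det\Phi(W)$ and $r^2=40m^6(\log a)/a$. Let $\mathcal B\subset\mathrm U(m_2)$ be the set of matrices $e^{\mathrm i\theta}e^{\mathrm iH}$ with $\theta$ real, $H$ traceless Hermitian and $\|H\|\le r$. As $r$ is small, $H$ is determined by $W\in\mathcal B$.

Write $W=\tau I+W_0$ with $\tr W_0=0$. Suppose $\|W_0\|<1$. Then each eigenvalue $w$ of $W$ makes an angle of at most $\frac\pi2|w-\tau|$ with $\tau$. Subtracting the mean of these angles gives
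\begin{equation}\label{eq:angle}
W=e^{\mathrm i\theta}e^{\mathrm iH}\quad\text{with}\quad\tr H=0,\quad\|H\|\le2\|W_0\|.
\end{equation}

\emph{The integral outside $\mathcal B$.} The matrix $\Phi(W_0)$ is traceless and $\|W\|^2=m_2$. By Lemma~\ref{lem:gap},
\[
\|\Phi(W)\|^2=m_1|\tau|^2+\|\Phi(W_0)\|^2\le m_1-\kappa\|W_0\|^2 .
\]
Applying $x\le e^{x-1}$ to the squared singular values of $\Phi(W)$ gives $|\psi(W)|^2\le e^{-\kappa\|W_0\|^2}$. Outside $\mathcal B$ we have $\|W_0\|>r/2$ by \eqref{eq:angle}. This part of \eqref{eq:unitary} therefore has operator norm at most $e^{-a\kappa r^2/8}=a^{-5m^2}$.

\emph{The integral over $\mathcal B$.} Here the integrand equals $e^{\mathrm iH}\psi(e^{\mathrm iH})^a$. Write $\psi(e^{\mathrm iH})^a=|\psi|^ae^{\mathrm i\omega}$. Since $Q(H)$ is real, \eqref{eq:taylor} gives
\[
|\omega|=O(mar^3)=O\big(m^{10}(\log a)^{3/2}a^{-1/2}\big),
\]
which is at most $1$ for large $C$. The map $W\mapsto W^{-1}$ preserves $\mathcal B$, the measure and $|\psi|$, and it changes the signs of $H$ and $\omega$. So the integral over $\mathcal B$ equals
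\[
\int_{\mathcal B}|\psi|^a(\cos\omega\cos H-\sin\omega\sin H)\,dW=\nu\big(I+O(r^2+mar^4)\big),
\qquad \nu=\int_{\mathcal B}|\psi|^a\cos\omega\,dW .
\]
Here we used $\cos\omega\ge\frac12$. The error term is $O(m^{13}(\log a)^2/a)$.

\emph{A lower bound for $\nu$.} If $\|W-I\|\le1/(2a)$, then $W\in\mathcal B$ with $\|H\|\le1/a$, by \eqref{eq:angle}. Then $|\psi|^a\ge\frac12$ by \eqref{eq:taylor}, since $Q(H)\le m\|H\|^2$. The unitary group lies on a sphere of radius $\sqrt{m_2}$ in $\R^{2m_2^2}$. It is therefore covered by at most $(6a\sqrt{m_2})^{2m_2^2}\le a^{4m_2^2}$ translates of the set $\{\|W-I\|\le1/(2a)\}$. Thus $\nu\ge\frac14a^{-4m_2^2}\ge a^{-4m^2}$. The integral outside $\mathcal B$ is at most $\nu a^{-m^2}$, and it is absorbed in the error term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(ii)]
If the MLE exists, then by \eqref{eq:equiv} we may take $Y$ balanced. Proposition~\ref{prop:laplace} shows that $R_a(Y)$ is positive definite, and the bound follows from \eqref{eq:lift}. Conversely, $\det R_a$ is a homogeneous invariant of positive degree. If it is nonzero at $Y$, the MLE exists by (F1).
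\end{proof}

\subsection{Evaluation with polynomially many operations}

We replace the expectation in Lemma~\ref{lem:kernel} by a finite sum and use the result to start the flip-flop algorithm. One flip-flop step is the equivariant map
\[
K\mapsto K^+=\tfrac{m_1}{m_2}\,\Phi^*\big(\Phi(K)^{-1}\big)^{-1}.
\]

\begin{lemma}\label{lem:flip}
Let $Y$ have an MLE, let $0<\epsilon\le1$, and suppose $\delta(K,c\hat K_2)\le D$ for some $c>0$. After $m^{O(1)}(D+\log(2/\epsilon))$ flip-flop steps from $K$, every further iterate $K'$ satisfies $\delta(T[K'],\hat K)\le\epsilon$.
\end{lemma}

\begin{proof}
Take $Y$ balanced and write $g=g_Y$. Up to scale, any positive definite $K$ equals $e^H$ with $H$ traceless. By \eqref{eq:taylor}, Lemma~\ref{lem:gap} and the convexity of $s\mapsto g(e^{sH})$,
\begin{equation}\label{eq:growth}
g(K)\ge\tfrac\kappa4\,\|H\|\min(\|H\|,\rho),
\end{equation}
where $\rho$ is a small absolute multiple of $\kappa/m$.

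Put $G=\frac{m_2}{m_1}K^{1/2}\Phi^*(\Phi(K)^{-1})K^{1/2}$, which has trace $m_2$, and put $\gamma=\frac{m_1}{m_2}\|G-I\|$. The derivative of $g(e^{sH})$ at $s=1$ is $\frac{m_1}{m_2}\tr((G-I)H)$. Convexity gives $g(K)\le\gamma\|H\|$. Together with \eqref{eq:growth}, this yields
\[
\gamma^2\ge\min\big(\kappa g(K)/4,\ \kappa^2\rho^2/16\big).
\]

Next, $\tr(\Phi(K)^{-1}\Phi(K^+))=m_1$, so $\det\Phi(K^+)\le\det\Phi(K)$. Also $\det K^+=\det K/\det G$. For $0<x\le m_2$ we have $x-1-\log x\ge(x-1)^2/(2m_2)$. Therefore
\[
g(K)-g(K^+)\ge-\frac{m_1}{m_2}\log\det G\ge\frac{\gamma^2}{2m_1}\ge m^{-O(1)}\min(g(K),1).
\]
Initially $g\le2m_1D$. After the stated number of steps, $g\le\frac\kappa4\min(\epsilon/2,\rho)^2$. Then $\|H\|\le\epsilon/2$ by \eqref{eq:growth}, and \eqref{eq:lift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(iii)]
Let $a$ be the least admissible integer covered by Proposition~\ref{prop:laplace}, with $C$ so large that $R_a(Y)\succeq\frac\nu2I$ for balanced $Y$. The symbols $P_1,P_2,\dots$ denote quantities bounded by $(mn)^{O(1)}$.

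Consider pairs $(Y,x)$ with $Y$ balanced and $x\in\R^{m_2}$ a unit vector. They lie in a ball of radius $\sqrt{m_1+1}$ in dimension $nm_1m_2+m_2$. For such a pair, $q(\Xi)=x^\top V(\Xi,Y)x$ is a nonnegative polynomial of degree at most $2N$ in Gaussian variables. By Lemma~\ref{lem:kernel} and Proposition~\ref{prop:laplace}, $\E q\ge a^{-4m^2}/(2\,N!)$.

The Carbery--Wright inequality \cite{CW01} states that $\Pr(|q|\le\eta\,\E|q|)=O(k\eta^{1/k})$ for a polynomial $q$ of degree at most $k$ in Gaussian variables. Combining it with Markov's inequality, we find that with probability at least $\frac12$,
\begin{equation}\label{eq:good}
q(\Xi)\ge e^{-P_1}\qquad\text{and}\qquad\textstyle\sum_i\|\Xi_i\|^2\le4nab .
\end{equation}
Under the second condition, $q$ is $e^{P_2}$-Lipschitz as a function of $(Y,x)$. The set of pairs has a net of mesh $\frac12e^{-P_1-P_2}$ with at most $2^{P_3}$ points, where $P_3$ is an integer.

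Draw $L=P_3+2$ independent tuples $\Xi^{(1)},\dots,\Xi^{(L)}$. With probability at least $\frac34$, each point of the net satisfies \eqref{eq:good} for one of them. With probability at least $\frac34$, their squared norms sum to at most $4Lnab$. Fix tuples for which both events occur, and put $V(Y)=\sum_lV(\Xi^{(l)},Y)$. Then
\[
\tfrac12e^{-P_1}I\preceq V(Y)\preceq e^{P_4}I\qquad\text{for all balanced }Y.
\]
Since $V$ obeys \eqref{eq:equiv}, it is within distance $P_5$ of a multiple of $\hat K_2(Y)$ for every $Y$ that has an MLE.

Now apply Lemma~\ref{lem:flip} with starting point $V(Y)$. The resulting estimator is rational and equivariant. The minors that define $V$ can be computed without division in polynomially many operations \cite{Ber84}. The flip-flop steps invert only positive definite matrices, which needs no pivoting.
\end{proof}

\section{Higher degree estimators for non-coprime dimensions}\label{sec:degree}

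\subsection{The obstruction to equivariance}

Let $\mathcal G=\mathrm{GL}_{m_1}(\C)\times\mathrm{GL}_{m_2}(\C)$. It acts on complex samples, and it acts on symmetric $m_2\times m_2$ matrices by $K\mapsto B^{-\top}KB^{-1}$.

\begin{lemma}\label{lem:weight}
Let $\Gamma\subset\cY_\C\times\mathbb P(\Sym^2\C^{m_2})$ be a $\mathcal G$-stable subvariety whose generic fiber over $\cY_\C$ consists of $D\ge1$ points. Then $d$ divides $2D$.
\end{lemma}

\begin{proof}
The product of the $D$ points defines an equivariant rational map from $\cY_\C$ to $\mathbb P(\Sym^D\Sym^2\C^{m_2})$. Represent it by a vector $P(Y)$ of polynomials with no common factor. For fixed $(A,B)$, the vectors $P(AYB^\top)$ and $(A,B)\cdot P(Y)$ represent the same map, and neither has a common factor. They therefore differ by a constant. This constant is a character of $\mathcal G$, so
\begin{equation}\label{eq:character}
P(AYB^\top)=\det(A)^\alpha\det(B)^\beta\;(A,B)\cdot P(Y)
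\end{equation}
for some integers $\alpha,\beta$. The pair $(tI,t^{-1}I)$ fixes $Y$ and acts on $P$ by $t^{2D}$. Hence $\beta m_2-\alpha m_1=2D$.
\end{proof}

Positive definiteness removes the factor $2$ in the rational case.

\begin{proposition}\label{prop:rational}
If a rational equivariant estimator exists, then $d=1$ and the MLE exists uniquely for almost all $Y$.
\end{proposition}

\begin{proof}
A partial trace of the estimator gives $K_2$ up to scale. Represent this matrix by a real polynomial matrix $P(Y)$ whose entries have no common factor. It satisfies \eqref{eq:character} with $D=1$.

The matrix $P(Y)$ is definite for almost all $Y$. By continuity it is positive or negative semidefinite for every $Y$, so $\tr P$ vanishes only where $P$ does. The real zero set of $P$ has codimension at least two, and its complement is connected. Thus $\tr P$ has constant sign, and we may assume $P\succeq0$. Taking $A$ or $B$ with negative determinant in \eqref{eq:character} shows that $\alpha$ and $\beta$ are even. Then $\frac\beta2m_2-\frac\alpha2m_1=1$, so $d=1$.

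By \eqref{eq:character}, $P$ is homogeneous, and it is not constant because $m_2\ge2$. So $\det P$ is a nonzero homogeneous invariant of positive degree, and (F1) applies.
\end{proof}

\begin{corollary}
Consider the tensor normal model with covariance $\Sigma_k\otimes\dots\otimes\Sigma_1$ and dimensions $m_1,\dots,m_k\ge2$, where $k\ge2$. Put $M_j=\prod_{i\ne j}m_i$, and suppose $m_j^2+M_j^2-nm_jM_j\le1$ for all $j$. A rational estimator that is equivariant under $\prod_j\mathrm{GL}_{m_j}(\R)$ exists if and only if the $m_j$ are pairwise coprime.
\end{corollary}

\begin{proof}
Given such an estimator, apply the proof of Proposition~\ref{prop:rational} to the factor $K_j$. It gives a character with even exponents $\alpha_1,\dots,\alpha_k$, and $\alpha_jm_j-\alpha_im_i=2$ for each $i\ne j$.

Conversely, suppose the $m_j$ are pairwise coprime. By (F2) and Theorem~\ref{thm:approx}(ii), applying $R_a$ with large $a$ to the $M_j\times m_j$ flattenings of the data estimates $K_j$ equivariantly up to scale. Fix the scale of $K=K_k\otimes\dots\otimes K_1$ by requiring $\tr(SK)=\prod_jm_j$.
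\end{proof}

\subsection{The obstruction to approximation}

The next result makes no equivariance assumption. Let $\varrho(Y)$ be the ratio of the last to the first diagonal entry of $\hat K_2(Y)$. We write $\asymp$ for equality up to positive factors that are bounded above and below.

\begin{proposition}\label{prop:noapprox}
Let $d\ge2$ and $\Delta<0$. No real rational function $h$ satisfies $h(Y)\asymp\varrho(Y)$ for almost all $Y$.
\end{proposition}

\begin{proof}
Write $(m_1,m_2)=(dp,dq)$, so that $p^2+q^2<npq$. Consider the samples
\[
Z_i(x,y)=\begin{pmatrix}Y_i'&xX_i\\ yX_i'&Y_i''\end{pmatrix},
\]
where $Y_i'$ has size $p\times q$ and the four tuples $Y',Y'',X,X'$ are generic. Suppose $h$ exists. By Fubini's theorem we may choose these tuples so that, for almost all real $t$, the sample $Z(1,t)$ has a unique MLE and $h\asymp\varrho$ there.

We will show that $\varrho(Z(1,t))\asymp|t|$ as $t\to0$ from either side. This is a contradiction, because a rational function of $t$ with a simple zero changes sign.

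Let $E=\diag(0_q,I_{m_2-q})$. It suffices to show that $\hat K_2(Z(1,t))$ is proportional to $e^{uE/2}Ke^{uE/2}$, with $e^u\asymp|t|$ and $K$ in a compact set of positive definite matrices. This statement is unaffected by fixed block-diagonal transformations of the data. By (F2), $Y'$ and $Y''$ are stable, so we may assume that both are balanced. Then $Z(0,0)$ is balanced. The samples $Y'$ and $Y''$ are not isomorphic: for $d>2$ their sizes differ, and for $d=2$ the orbits have positive codimension.

\emph{Reduction to one variable.} By \eqref{eq:Q} and (F3), the Hessian $Q$ of $H\mapsto g_{Z(0,0)}(e^H)$ vanishes only on the span of $I$ and $E$. Let $\mathcal H$ be the orthogonal complement of this span in the symmetric matrices. By the implicit function theorem, for small $(x,y)$ the function $H\mapsto g_{Z(x,y)}(e^H)$ on $\mathcal H$ has a critical point $H(x,y)$ that is analytic in $(x,y)$, with $H(0,0)=0$. Let $F(x,y)$ be the critical value. Then $F(0,0)=0$. Since the two diagonal blocks have the same ratio $p/q$,
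\begin{equation}\label{eq:shift}
g_{Z(x,y)}\big(e^{uE/2}Ke^{uE/2}\big)=g_{Z(xe^{u/2},\,ye^{-u/2})}(K).
\end{equation}

\emph{Quadratic growth of $F$ on the axes.} Put $Z=Z(x,0)$ and $K=e^{H(x,0)}$. Factor $K=BB^\top$ and $\Phi(K)^{-1}=A^\top A$, where $A$ and $B$ are upper triangular and equal to $I+O(x)$. Then
\[
F(x,0)=\sum_i\|AZ_iB\|^2-m_1-\log\det(A^\top A)-\frac pq\log\det(BB^\top).
\]
Split this expression according to the blocks of the matrices $AZ_iB$. If $B'$ and $B''$ are the diagonal blocks of $B$, the two diagonal blocks contribute at least
\[
g_{Y'}(B'B'^\top)+g_{Y''}(B''B''^\top)\ge0 .
\]
Let $\xi$ and $\eta$ be the upper right blocks of $A$ and $B$. It follows that
\[
F(x,0)\ge\sum_i\big\|xX_i+\xi Y_i''+Y_i'\eta+O(x^2)\big\|^2 .
\]
The tuples $(\xi Y_i''+Y_i'\eta)_i$ form a subspace of dimension at most $(d-1)(p^2+q^2)$ in a space of dimension $(d-1)npq$. The generic tuple $X$ lies outside this subspace. Hence $F(x,0)\ge cx^2$ for some $c>0$ and all small $x$. The same argument with lower triangular factors applies to $F(0,y)$. Consequently,
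\[
F(x,y)=\alpha x^2+\gamma xy+\beta y^2+O(|x|^3+|y|^3),\qquad\alpha,\beta>0 .
\]

\emph{Locating the MLE.} Put $s=|t|^{1/2}$ and $e^u=|t|e^w$. For $(x,y)=(1,t)$, the sample on the right of \eqref{eq:shift} is $Z(se^{w/2},\pm se^{-w/2})$, where $\pm$ is the sign of $t$. As $s\to0$,
\[
s^{-2}F(se^{w/2},\pm se^{-w/2})\longrightarrow\alpha e^w\pm\gamma+\beta e^{-w},
\]
uniformly for $w$ in compact sets. For small $s$, the left side therefore has a local minimum at some $w$ in a fixed compact interval.

For small $H\in\mathcal H$, the pair $(u,H)$ gives local coordinates $e^{uE/2}e^He^{uE/2}$ on the positive definite matrices modulo scale. We have thus found a critical point of $g_{Z(1,t)}$ with $e^u\asymp|t|$ and $H\to0$. By geodesic convexity, it is $\hat K_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:approx}(ii) shows that (a) implies (d), and (d) clearly implies (b) and (c). Proposition~\ref{prop:rational} shows that (b) implies (a), and it also proves the last assertion. If (c) holds, then a ratio of two diagonal entries of $T$ is within a factor $e^{2D}$ of $\varrho$. By (F2) and Proposition~\ref{prop:noapprox}, this forces $d=1$.
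\end{proof}

\subsection{Algebraic degree and radicals}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
(i) Consider a connected open set on which the estimator is analytic. Let $\Gamma$ be the complex Zariski closure of the graph of $Y\mapsto[K_2(Y)]$ over this set. It is irreducible. It is $\mathcal G$-stable because the estimator is equivariant under real pairs $(A,B)$ near the identity, and these are Zariski dense in $\mathcal G$. The number $D$ of points in its generic fiber is the degree of the subfield generated by the ratios of entries of $K_2$. So $D$ divides the degree of the estimator on this set. By Lemma~\ref{lem:weight}, $d/\gcd(d,2)$ divides $D$. For the ML degree, apply the lemma to the closure of the set of pairs $(Y,[K])$ such that $K$ is a complex critical point of $g_Y$.

For (ii) and (iii), let $\Bbbk=\R$ and $\Bbbk=\C$, respectively. Let $\mathbb F\subset\Bbbk(Y)$ be the field of $\mathcal G$-invariant rational functions. Let $\mathcal A_0$ be the $\mathbb F$-algebra of $m\times m$ matrices over $\Bbbk(Y)$ that transform under $(A,B)$ by conjugation with $\diag(A,B^{-\top})$.

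By (F2) and (F3), the group $\mathcal G/\{(tI,t^{-1}I)\}$ acts generically freely on samples. The no-name lemma \cite{Dom08} states that, for such an action, the rational covariants with values in a module have an $\mathbb F$-basis that is also a $\Bbbk(Y)$-basis of the module extended to $\Bbbk(Y)$. Hence $\mathcal A_0\otimes_{\mathbb F}\Bbbk(Y)$ is a full matrix algebra, and $\mathcal A_0$ is central simple. Its two diagonal blocks are Brauer equivalent central simple algebras of degrees $m_1$ and $m_2$. The second block $\mathcal A$ therefore has index dividing $d$.

Suppose $\mathcal A$ is split by a finite product $\mathbb L$ of finite field extensions of $\mathbb F$. Choose matrix units $e_{st}$ in $\mathcal A\otimes_{\mathbb F}\mathbb L\cong\mathbb L^{m_2\times m_2}$. For generic $Y$, choose values for the generators of $\mathbb L$ that satisfy their defining equations and depend only on the values of the coefficients of these equations. Those coefficients are invariants. We obtain numerical matrix units $e_{st}(Y)$ with
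\[
e_{st}(AYB^\top)=B^{-\top}e_{st}(Y)B^\top .
\]
We can write $e_{s1}(Y)=v_sw^\top$, where $v_1,\dots,v_{m_2}$ is a basis of $\C^{m_2}$ and $w\ne0$. The matrix
\[
K(Y)=\operatorname{Re}\sum_se_{s1}(Y)e_{s1}(Y)^*=\|w\|^2\operatorname{Re}\sum_sv_sv_s^*
\]
is positive definite. It transforms into a positive multiple of $B^{-\top}K(Y)B^{-1}$. So $T[K(Y)]$ is an equivariant estimator. It remains to choose $\mathbb L$.

(ii) Take for $\mathbb L=\mathbb F(\theta)$ a maximal subfield of the division algebra underlying $\mathcal A$. It splits $\mathcal A$, and its degree divides $d$ and is therefore odd. Let $\theta(Y)$ be the largest real root of the minimal polynomial of $\theta$, with its coefficients evaluated at $Y$. The estimator is semialgebraic, and it is rational in $Y$ and $\theta(Y)$. Its degrees are at most $d$, and by (i) they equal $d$.

(iii) The Merkurjev--Suslin theorem \cite{MS82} states that, over a field containing a primitive $d$th root of unity, the $d$-torsion of the Brauer group is generated by symbol algebras $(f,f')_d$. Such an algebra is split by adjoining a $d$th root of $f$. Hence $\mathcal A$ is split by
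\[
\mathbb L=\mathbb F[\theta_1,\dots,\theta_l]/(\theta_1^d-f_1,\dots,\theta_l^d-f_l)
\]
for some nonzero invariants $f_1,\dots,f_l$. Let $\theta_j(Y)$ be the principal $d$th root of $f_j(Y)$. Its complex conjugate is a $d$th root of $\overline{f_j(Y)}$, which is again a rational function of the real sample $Y$. The estimator has the required form.
\end{proof}

\section{Conclusion and Open Questions}

The coprime relation in the known rational MLEs is an instance of a general dichotomy. For coprime dimensions, the null vector formula of \cite{DGM24} extends to rational equivariant estimators that approximate the MLE uniformly at every sample size where it exists. For all other dimensions, rational formulas can be neither equivariant nor uniformly close to the MLE. We have not addressed for which coprime dimensions and sample sizes the approximation can be made exact.

The bound $a\ge Cm^{21}$ is far too large for computation, while the examples in Section~\ref{sec:formula} need only $a=1$. It would be useful to know the least $a$ for which $R_a$ is generically positive definite, and how $T_a$ compares with the MLE in small samples when $a$ is small.

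For even $d$, we do not know whether the degree $d/2$ allowed by Theorem~\ref{thm:degree}(i) is always attained. The estimator in Theorem~\ref{thm:degree}(iii) is obtained from an existence theorem, and we have not shown that it can be made efficient. Finally, Proposition~\ref{prop:noapprox} leaves open whether the MLE can be approximated uniformly for every $d$ once radicals are allowed.

\begin{thebibliography}{AGLOW18}

\bibitem[AGLOW18]{AGLOW18} Z.~Allen-Zhu, A.~Garg, Y.~Li, R.~Oliveira and A.~Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. \emph{Proc. STOC}, 2018.

\bibitem[AKRS21]{AKRS21} C.~Am\'endola, K.~Kohn, P.~Reichenbach and A.~Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. \emph{SIAM J. Appl. Algebra Geom.} 5, 2021.

\bibitem[Ber84]{Ber84} S.~Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Inform. Process. Lett.} 18, 1984.

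\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem[DGM24]{DGM24} M.~Drton, A.~Grosdos and A.~McCormack. Rational maximum likelihood estimators of Kronecker covariance matrices. arXiv:2401.08280.

\bibitem[DKH21]{DKH21} M.~Drton, S.~Kuriki and P.~Hoff. Existence and uniqueness of the Kronecker covariance MLE. \emph{Ann. Statist.} 49, 2021.

\bibitem[DM21]{DM21} H.~Derksen and V.~Makam. Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM J. Appl. Algebra Geom.} 5, 2021.

\bibitem[Dom08]{Dom08} M.~Domokos. Covariants and the no-name lemma. \emph{J. Lie Theory} 18, 2008.

\bibitem[DR24]{DR24} D.~Dadush and A.~Ramachandran. Strongly polynomial frame scaling to high precision. arXiv:2402.04799.

\bibitem[Dut99]{Dut99} P.~Dutilleul. The MLE algorithm for the matrix normal distribution. \emph{J. Stat. Comput. Simul.} 64, 1999.

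\bibitem[DW00]{DW00} H.~Derksen and J.~Weyman. Semi-invariants of quivers and saturation for Littlewood--Richardson coefficients. \emph{J. Amer. Math. Soc.} 13, 2000.

\bibitem[FORW21]{FORW21} C.~Franks, R.~Oliveira, A.~Ramachandran and M.~Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

\bibitem[FW20]{FW20} C.~Franks and M.~Walter. Minimal length in an orbit closure as a semiclassical limit. arXiv:2004.14872.

\bibitem[GGOW15]{GGOW15} A.~Garg, L.~Gurvits, R.~Oliveira and A.~Wigderson. Operator scaling: theory and applications. arXiv:1511.03730.

\bibitem[Has07]{Has07} M.~Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76, 2007.

\bibitem[Juc74]{Juc74} A.-A.~Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Rep. Math. Phys.} 5, 1974.

\bibitem[Kin94]{Kin94} A.~King. Moduli of representations of finite-dimensional algebras. \emph{Quart. J. Math.} 45, 1994.

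\bibitem[KLR19]{KLR19} T.~C.~Kwok, L.~C.~Lau and A.~Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213.

\bibitem[MH23]{MH23} A.~McCormack and P.~Hoff. Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

\bibitem[MMR26]{MMR26} T.~Masak, M.~Mayrhofer and U.~Radoji\v{c}i\'c. Testing covariance separability in high dimensions. arXiv:2607.08388.

\bibitem[MS82]{MS82} A.~Merkurjev and A.~Suslin. $K$-cohomology of Severi--Brauer varieties and the norm residue homomorphism. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 46, 1982.

\bibitem[Ram73]{Ram73} S.~Ramanan. The moduli spaces of vector bundles over an algebraic curve. \emph{Math. Ann.} 200, 1973.

\bibitem[RS17]{RS17} M.~Reineke and S.~Schr\"oer. Brauer groups for quiver moduli. \emph{Algebr. Geom.} 4, 2017.

\bibitem[SV01]{SV01} A.~Schofield and M.~Van den Bergh. Semi-invariants of quivers for arbitrary dimension vectors. \emph{Indag. Math.} 12, 2001.

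\bibitem[Wan05]{Wan05} X.~Wang. Canonical metrics on stable vector bundles. \emph{Comm. Anal. Geom.} 13, 2005.

\bibitem[Wie12]{Wie12} A.~Wiesel. Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.} 60, 2012.

\bibitem[WJS08]{WJS08} K.~Werner, M.~Jansson and P.~Stoica. On estimation of covariance matrices with Kronecker product structure. \emph{IEEE Trans. Signal Process.} 56, 2008.

\end{thebibliography}

\end{document}
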